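# ADAPTIVE ESTIMATION UNDER GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known fraction $\varepsilon\to0$ of the observations from a semiparametric model may be arbitrary. Suppose the model obeys smooth bounded moment restrictions and admits a sufficiently accurate preliminary estimator. Then a convex program yields an estimator with the best balance of bias and variance that the restrictions allow, uniformly over the contamination.

Two applications are worked out: the center of a symmetric density of bounded variation, and regression slopes with an integrable design and independent errors whose density has an integrable derivative. In both, the estimator is asymptotically minimax among all estimators, with the exact constant, for Huber's criterion at level $\delta$, provided $\varepsilon$ is at least of order $(n^{-1}\log(1/\delta))^{1/2}$. For the center of symmetry, ignorance of the density costs nothing. At fixed $\delta$, such adaptation over all bounded symmetric unimodal densities is possible if and only if $\liminf n^{1/2}\varepsilon>0$. In the two-sample problem with symmetric errors of finite Fisher information, and with bias and sampling error of the same order, adaptation is possible only for balanced groups or a degenerate class of scores.

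## 1. Introduction

The observations $X_1,\dots,X_n$ are independent with common distribution $G$. A model $\mathcal P$ and a parameter $\theta(P)$ are given, but the model is trusted only for most of the data. For some $P\in\mathcal P$, the distribution $G$ lies in
$$\mathcal N_\varepsilon(P)=\{(1-\varepsilon)P+\varepsilon K: K\text{ an arbitrary distribution}\}.$$
Two things are asked of an estimator.

(1) Its worst performance over these neighborhoods is asymptotically the best possible.

(2) It achieves this at every $P\in\mathcal P$, without being told the nuisance parameter.

Performance is measured mainly as in Huber (1968). For real $\theta$ and $\mathcal Q\subset\mathcal P$, let $R_n(T;\mathcal Q)$ be the infimum of those $t$ for which
$$G^n(T>\theta(P)+t)\le\delta,\qquad G^n(T<\theta(P)-t)\le\delta$$
for all $P\in\mathcal Q$ and $G\in\mathcal N_\varepsilon(P)$. Let $R_n^*(\mathcal Q)=\inf_TR_n(T;\mathcal Q)$. Both $\varepsilon$ and $\delta$ may depend on $n$. Put
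$$z=\Phi^{-1}(1-\delta),\qquad s=\varepsilon+zn^{-1/2},\qquad \rho_n=\varepsilon/s .$$
Throughout, $\delta\le\delta_0<\frac12$, $s\to0$ and $\rho_n\to\rho$. The last condition can always be arranged along subsequences.

In smooth parametric models, requirement (1) leads to clipped scores; see Huber (1965, 1968), Huber-Carol (1970), Hampel (1974) and Rieder (1980, 1994). For $\varepsilon=0$, requirement (2) is the adaptation problem of Stein (1956), solved by Stone (1975), Beran (1978) and Bickel (1982). Gupta, Lee and Price (2023) give finite-sample bounds for uncontaminated symmetric data. Compton and Valiant (2025) and Wang and Gao (2026) compare adaptive rates with Hellinger two-point bounds under shape restrictions.

Beran (1978) set out to combine adaptation with robustness. His estimator of a center of symmetry is based on the maximizer of $a_g(u)=\int g^{1/2}(x)g^{1/2}(2u-x)\,dx$. It has minimax bias under Hellinger perturbations along which the Fisher information converges. He left open the significance of that restriction, and the extension to two-sample and regression problems.

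The restriction excludes some damaging gross errors. Let $f$ be symmetric about zero with Fisher information $I<\infty$. Let $g=(1-\varepsilon)f+\varepsilon k$, where $k$ is a symmetric density on a short interval about $t=(\varepsilon/I)^{1/2}$. As the interval shrinks, $a_g-(1-\varepsilon)a_f-\varepsilon a_k\to0$ uniformly. The function $(1-\varepsilon)a_f+\varepsilon a_k$ equals $1-\varepsilon/2+o(\varepsilon)$ at $t$ and is at most $1-\varepsilon$ off the interval. So the maximizer is displaced by order $\varepsilon^{1/2}$, where order $\varepsilon$ is attainable.

Optimal bounded influence curves for semiparametric models were studied by Shen (1994, 1995). Rieder (2000, Section 6) lists as unresolved the construction of adaptive estimators that have these curves and keep their behavior on shrinking neighborhoods. Rieder (2013, Section 2.2) records that, after the work of Shen and of Stabla, this was not completely solved even for a center of symmetry.

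This paper gives such a construction and determines when it is minimax.

- Section 2 defines an estimator for models with smooth bounded moment restrictions. The nuisance parameter may be infinite-dimensional and may enter nonlinearly.
- Section 3 gives a lower bound over all estimators in an arbitrary model, for $\rho>0$.
- Section 4 shows that, for $\rho>0$, the two bounds agree at every symmetric density of bounded variation, and equal the bound for a known density. Finite Fisher information is not needed. At fixed $\delta$, this fails for every estimator if $\liminf n^{1/2}\varepsilon=0$.
- Section 5 shows that the bounds agree in linear regression, and characterizes adaptation in the two-sample problem with symmetric errors of finite information.

In both applications, a second version of the estimator has the influence curve that is optimal for mean squared error. It is uniformly asymptotically normal on neighborhoods of radius $rn^{-1/2}$. This answers Rieder's question for these models.

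The estimator uses $\varepsilon$ and $\delta$. The limits are locally uniform in $P$, not uniform over $\mathcal P$. For mean squared error, optimality is claimed only among influence curves.

Several ingredients have precedents. Cox (1985) estimated scores by a penalized variational problem. Ronchetti and Trojani (2001) and Armstrong and Kolesár (2021) modify or weight moment conditions to control bias. Insensitivity to a preliminary estimate is the orthogonality principle of Chernozhukov et al. (2018). The least favorable pairs in Section 3 follow Huber (1965), and the random staircases in Section 4 follow Compton and Valiant (2025).

## 2. The estimator and its expansion

Write $Pu=\int u\,dP$ and $\|u\|_P=(P|u|^2)^{1/2}$. Write $\|\mu\|$ for the total variation norm of a signed measure and $\hat G$ for the empirical distribution. An event is *negligible* if its probability is $o(e^{-z^2})$. Such a probability is $o(\delta)$.

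Let $\mathbb B,\mathbb F,\mathbb H$ be separable Hilbert spaces. The parameter of interest is $\theta=L\vartheta$, where $\vartheta:\mathcal P\to\mathbb B$ and $L:\mathbb B\to R^p$ is bounded and linear.

**A1.** The measurable function $m_\vartheta(x)\in\mathbb F$ is bounded and differentiable in $\vartheta$. Its derivative $\dot m_\vartheta(x)$ is bounded in Hilbert–Schmidt norm and Lipschitz in $\vartheta$, uniformly in $x$. The map $\Gamma:\mathbb F\to\mathbb H$ has a derivative that is Lipschitz on bounded sets. For every $P\in\mathcal P$,
$$\Gamma(Pm_{\vartheta(P)})=0.$$

**A2.** There are $\gamma\in(\frac12,1)$ and estimators $\tilde\vartheta$ with the following property. If $P\in\mathcal P$ and $\|G_n-P\|=O(s)$, the event $\|\tilde\vartheta-\vartheta(P)\|>s^\gamma$ is negligible under $G_n$.

When $s$ is of order $n^{-1/2}$, A2 asks for a rate polynomially faster than $n^{-1/4}$.

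Two criteria will be used for a bounded function $\psi$ with values in $R^p$. *Huber's criterion*, for $p=1$, is
$$J_n(\psi;G)=(1-\rho_n)\|\psi\|_G+\rho_n(\sup\psi-\inf\psi)/2 .$$
*Hampel's criterion* is used with $z=1$ and $\varepsilon=rn^{-1/2}$, where $r>0$. It is
$$J_n(\psi;G)=[(1-\rho_n)^2\|\psi\|_G^2+\rho_n^2\sup|\psi|^2]^{1/2}.$$
Suprema are over the whole sample space. Both criteria are seminorms bounded by $\sup|\psi|$. We write $J$ when $\rho_n$ is replaced by $\rho$.

Given $(G,\vartheta)$ and a linear map $W:\mathbb H\to R^p$ with Hilbert–Schmidt norm $\|W\|$, define
$$A=\Gamma'(Gm_\vartheta),\qquad D=A\,G\dot m_\vartheta,\qquad \psi_W(x)=WA\,(m_\vartheta(x)-Gm_\vartheta).$$
With $\kappa=\min(2\gamma-1,1-\gamma)/10$, put
$$\Omega(W)=J_n(\psi_W;G)+s^{\gamma-1-\kappa}\|L+WD\|+s^\kappa\|W\|^2. \tag{2.1}$$
A hat denotes evaluation at $(\hat G,\tilde\vartheta)$. Without a hat, evaluation is at $(P,\vartheta(P))$.

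The function $\hat\Omega$ is continuous and strongly convex. Let $\hat W$ be its minimizer and let $\hat\psi=\hat\psi_{\hat W}$. The estimator is
$$T_n=L\tilde\vartheta+\hat W\,\Gamma(\hat Gm_{\tilde\vartheta}). \tag{2.2}$$
With Huber's criterion we center the range of possible biases and use
$$T_n^*=T_n-\varepsilon(\sup\hat\psi+\inf\hat\psi)/2 .$$

Call $W$ *admissible* at $P$ if $L+WD=0$, and set
$$V(P)=\inf\{J(\psi_W;P):W\text{ admissible}\}.$$
Let $\mathcal P_n(c)$ consist of those $P'\in\mathcal P$ with $\|P'-P\|+\|\vartheta(P')-\vartheta(P)\|\le cs$.

**THEOREM 1.** *Suppose A1 and A2 hold and $V(P)<\infty$. There are nonrandom functions $\psi_n$ with*
$$P\psi_n=0,\qquad \sup|\psi_n|=O(s^{-\kappa/2}),\qquad \limsup J_n(\psi_n;P)\le V(P),$$
*and with the following properties.*

*(i) If $\|G_n-P\|=O(s)$, then outside an event negligible under $G_n$,*
$$T_n=\theta(P)+\hat G\psi_n+O(s^{1+\kappa}),\qquad \sup|\hat\psi-\psi_n|=O(s^\kappa).$$

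*(ii) If $P_n\in\mathcal P_n(c)$, then $\theta(P_n)=\theta(P)+P_n\psi_n+O(s^{1+\kappa})$.*

**PROOF.** Let $u$ take values in the unit ball of a Hilbert space. Then $E\|(\hat G-G_n)u\|\le n^{-1/2}$. By the bounded differences inequality (McDiarmid (1989)), the norm exceeds its mean by $y$ with probability at most $\exp(-ny^2/2)$. Take $y=s^{1-\kappa}$ and note that $ns^2\ge z^2$. Outside a negligible event,
$$\|(\hat G-P)u\|=O(s^{1-\kappa}). \tag{2.3}$$
Write $\vartheta=\vartheta(P)$ and $m=m_\vartheta$. We work on the event where $\|\tilde\vartheta-\vartheta\|\le s^\gamma$ and (2.3) holds for $m$, $\dot m$ and $(m-Pm)\otimes(m-Pm)$.

Since $1-\kappa\ge\gamma$, A1 shows that $\|\hat A-A\|$ and $\|\hat D-D\|$ are $O(s^\gamma)$. Also, uniformly in $W$,
$$\sup|\hat\psi_W-\psi_W|=O(\|W\|s^\gamma),\qquad \|\psi_W\|^2_{\hat G}-\|\psi_W\|_P^2=O(\|W\|^2s^{1-\kappa}).$$
Each of $\gamma$, $(1-\kappa)/2$ and $2\gamma-1-\kappa$ is at least $7\kappa$. Hence
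$$|\hat\Omega(W)-\Omega(W)|=O(\|W\|s^{7\kappa}). \tag{2.4}$$

Let $W_n$ minimize $\Omega$ and put $\psi_n=\psi_{W_n}$. Comparison with a fixed admissible $W$ gives $\limsup\Omega(W_n)\le V(P)$. By (2.4), the same comparison gives $\hat\Omega(\hat W)=O(1)$. Thus $\|W_n\|$ and $\|\hat W\|$ are $O(s^{-\kappa/2})$, and the stated properties of $\psi_n$ follow.

By strong convexity and (2.4),
$$s^\kappa\|\hat W-W_n\|^2\le\Omega(\hat W)-\Omega(W_n)=O(s^{13\kappa/2}).$$
Therefore
$$\|\hat W-W_n\|=O(s^{2\kappa}),\qquad \|L+\hat WD\|+\|L+W_nD\|=O(s^{1-\gamma+\kappa}). \tag{2.5}$$
The first bound gives the assertion about $\hat\psi$.

Taylor's formula, (2.3) and $\Gamma(Pm)=0$ yield
$$\Gamma(\hat Gm_{\tilde\vartheta})=A(\hat G-P)m+D(\tilde\vartheta-\vartheta)+O(s^{2\gamma}). \tag{2.6}$$
Consequently
$$T_n-\theta(P)-\hat G\psi_n=(L+\hat WD)(\tilde\vartheta-\vartheta)+(\hat W-W_n)A(\hat G-P)m+O(s^{2\gamma-\kappa/2}).$$
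By (2.3) and (2.5), each term on the right is $O(s^{1+\kappa})$. This proves (i).

For (ii), use (2.6) with $(P_n,\vartheta(P_n))$ in place of $(\hat G,\tilde\vartheta)$. Its left side is then zero. Apply $W_n$, add $L(\vartheta(P_n)-\vartheta)$ to both sides, and use (2.5). ∎

**COROLLARY 1.** *Under the assumptions of Theorem 1, the following hold for every $c$.*

*(a) With Huber's criterion, $\limsup R_n(T_n^*;\mathcal P_n(c))/s\le V(P)$.*

*(b) With Hampel's criterion, let $P_n\in\mathcal P_n(c)$ and $G_n=(1-\varepsilon)P_n+\varepsilon K_n$, with $K_n$ arbitrary. Then*
$$n^{1/2}(T_n-\theta(P_n))=n^{1/2}(\hat G-G_n)\psi_n+rK_n\psi_n+o_p(1).$$
*Hence $\limsup E\min(B,n|T_n-\theta(P_n)|^2)\le(1+r)^2V(P)^2$ for every $B$.*

**PROOF.** For either criterion, take $P_n$ and $G_n$ as in (b). Since $P_n\psi_n=O(s^{1-\kappa/2})$, Theorem 1 gives, outside a negligible event,
$$T_n-\theta(P_n)=(\hat G-G_n)\psi_n+\varepsilon K_n\psi_n+o(s).$$
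Moreover $G_n|\psi_n|^2=P|\psi_n|^2+o(1)$. Part (b) follows.

For (a), put $\sigma_n=\|\psi_n\|_P$ and $b_n=(\sup\psi_n-\inf\psi_n)/2$. Then $sJ_n(\psi_n;P)=\varepsilon b_n+zn^{-1/2}\sigma_n$. Since $\sigma_n\le b_n$, we have $\sigma_n\le J_n(\psi_n;P)=O(1)$. After the centering in $T_n^*$, the bias term is at most $\varepsilon b_n+o(s)$ in absolute value.

It remains to bound the probability that $\pm(\hat G-G_n)\psi_n>zn^{-1/2}(\sigma_n+\eta)$, for fixed $\eta>0$. Along a subsequence on which $z$ and $\sigma_n$ converge, Lindeberg's theorem gives a limit strictly below $\lim\delta$. If $z\to\infty$, then $zn^{-1/2}\sup|\psi_n|\to0$. Bernstein's inequality then gives the bound $\exp(-(1+\eta')z^2/2)=o(\delta)$ for some $\eta'>0$. As $P_n$ and $K_n$ were arbitrary, (a) follows. ∎

## 3. An asymptotic minimax bound

The lower bound does not use A1 or A2. Fix $P\in\mathcal P$ and a finite measure $M\ge P$. A *tangent space* is a linear space of pairs $(\nu,\xi)$, where $\nu\ll M$ is a finite signed measure of total mass zero and $\xi\in R^p$. Each pair must have a path $P_t\in\mathcal P$, defined for small $|t|$, such that
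$$\|P_t-P\|+\|\vartheta(P_t)-\vartheta(P)\|=O(|t|),\qquad\theta(P_t)=\theta(P)+t\xi+o(t),$$
and, for every bounded $h$,
$$\limsup_{t\downarrow0}\|(P_t-P_{-t})/(2t)-hP\|\le\|\nu-hP\|. \tag{3.1}$$
Differentiability in total variation implies (3.1). The weaker condition also allows densities with jumps.

A *gradient* is a bounded measurable $\psi$ with $P\psi=0$ and $\nu\psi=\xi$ for every pair. Let $V_*(P)$ be the infimum of $J(\psi;P)$ over all gradients.

**THEOREM 2.** *Let $p=1$ and $\rho>0$, and use Huber's criterion. Then*
$$\sup_c\,\liminf_n R_n^*(\mathcal P_n(c))/s\ge V_*(P).$$

**PROOF.** Take $0<v<v_1<v_2<V_*(P)$. Let $\mathcal D$ be the affine set of those $\nu$ that are paired with $\xi=1$. It is nonempty, since otherwise $0$ would be a gradient.

In the Banach space of measures $\mu\ll M$ of mass zero, consider the open convex set
$$\mathcal B=\{hP+\mu:\ h\text{ bounded},\ Ph=0,\ \|h\|_P\le1-\rho,\ \|\mu\|<\rho\}.$$
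We claim that $v_2\mathcal D$ meets $\mathcal B$. Otherwise the two sets are separated by a nonzero continuous linear functional. It is given by a bounded $\psi$, which we take to satisfy $P\psi=0$ and to lie between its $M$-essential bounds.

The supremum of this functional on $\mathcal B$ is $J(\psi;P)>0$. It is bounded below on the affine set $\mathcal D$, hence constant there. Normalize the constant to be 1. Then $\psi$ is a gradient with $J(\psi;P)\le v_2$, a contradiction.

So there are $\nu\in\mathcal D$ and a bounded $h$ with $Ph=0$ such that
$$\|h\|_P\le(1-\rho)/v_2,\qquad\|\nu-hP\|<\rho/v_2. \tag{3.2}$$
Let $P_t$ be the path of $\nu$ and put $t=v_1s$. Define
$$P'=P\wedge P_t\wedge P_{-t},\qquad h_t=h-P'h/\|P'\|,$$
$$S=2th_tP',\qquad N=(1-\varepsilon)(P_t-P_{-t})-S .$$
The measure $N$ has mass zero. By (3.1) and (3.2), $\|N\|/2\le\varepsilon$ for large $n$. With $N=N^+-N^-$ the Jordan decomposition, the distributions
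$$G_\pm=(1-\varepsilon)P_{\pm t}+N^\mp+(\varepsilon-\|N\|/2)P$$
belong to $\mathcal N_\varepsilon(P_{\pm t})$, and $G_+-G_-=S$.

Their average $\bar G$ dominates $(1-\varepsilon)P'$. Hence $G_\pm=(1\pm u)\bar G$, where $\bar Gu=0$, $\sup|u|=O(t)$ and
$$\tau^2:=n\bar Gu^2\le nt^2(\|h\|_P^2+o(1)).$$
If $h=0$ almost surely, then $\tau=0$. Otherwise $\rho<1$, and $\tau\le(1-\eta)z$ for some $\eta>0$ and all large $n$.

We show that the overlap $\|G_+^n\wedge G_-^n\|$ exceeds $2\delta$ for large $n$. Along a subsequence on which $z$ and $\tau$ converge, the log likelihood ratio is asymptotically $N(\pm2\tau^2,4\tau^2)$. The overlap then tends to $2(1-\Phi(\lim\tau))>2\lim\delta$. If $z\to\infty$, Jensen's inequality gives
$$\|G_+^n\wedge G_-^n\|\ge E_{\bar G}\exp\Big(-\Big|\sum u(X_i)\Big|-(\tfrac12+o(1))\sum u^2(X_i)\Big)\ge e^{-\tau-(1/2+o(1))\tau^2}.$$
This exceeds $2\delta$, because $\delta\le e^{-z^2/2}$.

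For large $n$ and any estimator $T$, the events $\{T<\theta(P_t)-vs\}$ and $\{T>\theta(P_{-t})+vs\}$ cover the sample space. Their probabilities under $G_+^n$ and $G_-^n$ respectively therefore sum to more than $2\delta$. Since $P_{\pm t}\in\mathcal P_n(c)$ for some $c$, the theorem follows. ∎

Thus $T_n^*$ is locally asymptotically minimax whenever $\rho>0$ and $V=V_*$. For Hampel's criterion, the same equality identifies the influence curve.

**COROLLARY 2.** *Use Hampel's criterion and suppose A1 and A2 hold. Suppose that $\mathbb B$ is finite-dimensional, that $D$ is injective, that $\psi_W$ is a gradient for every admissible $W$, and that $V(P)=V_*(P)$. Then $P|\psi|^2+r^2\sup|\psi|^2$ has a minimizer $\psi^*$ among gradients, unique $P$-almost surely. Under $P$,*
$$n^{1/2}(T_n-\theta(P))=n^{-1/2}\sum\psi^*(X_i)+o_p(1).$$
*Under every sequence $G_n$ in Corollary 1(b), $n^{1/2}(T_n-\theta(P_n))-rK_n\psi_n$ has limiting distribution $N(0,P\psi^*\psi^{*\top})$, and $\limsup|K_n\psi_n|\le\sup|\psi^*|$.*

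**PROOF.** A minimizing sequence is bounded in $L_\infty(M)$. A weak* limit point is a gradient and a minimizer.

By (2.5) and injectivity of $D$, a change of size $o(1)$ makes $W_n$ admissible. So $\psi_n$ is uniformly within $o(1)$ of a gradient $\psi_n'$ with $J(\psi_n';P)\to V_*$. For every gradient $\psi$, convexity and the parallelogram law give
$$V_*^2\le J^2((\psi+\psi^*)/2;P)\le\tfrac12J^2(\psi;P)+\tfrac12V_*^2-\tfrac14(1-\rho)^2\|\psi-\psi^*\|_P^2 .$$
This proves uniqueness and $\|\psi_n-\psi^*\|_P\to0$. It follows that $\sup|\psi_n|\to\sup|\psi^*|$. Now apply Theorem 1, Corollary 1(b) and Lindeberg's theorem. ∎

## 4. The center of symmetry

One preliminary estimator serves both here and in Section 5. Let $X=(Z,Y)$ with $Z\in R^d$, where $d=0$ is allowed. Put $\omega(Z)=(1+|Z|^2)^{-1}$. Let $(\tilde\alpha,\tilde\beta)$ minimize
$$\sum\omega(Z_i)\log\cosh(Y_i-\alpha-\beta^\top Z_i).$$

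**LEMMA 1.** *Suppose that under $P$ the error $e=Y-\beta^\top Z$ is independent of $Z$, and that $Z$ is not concentrated on an affine hyperplane. Let $\alpha$ solve $P\tanh(e-\alpha)=0$. Then $(\tilde\alpha,\tilde\beta)$ satisfies A2 for $(\alpha,\beta)$ with $\gamma=\frac34$.*

**PROOF.** Divide the objective by $n$. Its gradient at $(\alpha,\beta)$ is the empirical mean of a bounded function with $P$-mean zero. By (2.3) it is $O(s^{1-\kappa})$, where $\kappa=1/40$.

On the unit ball about $(\alpha,\beta)$, the Hessian dominates a positive multiple of the empirical second moment matrix of $(1,Z)1\{|Z|+|e|\le B\}$. For large $B$, (2.3) bounds the least eigenvalue of this matrix away from zero. By convexity, the minimizer lies within $O(s^{1-\kappa})$ of $(\alpha,\beta)$. ∎

Now let $\mathcal P$ consist of the translates $F_\theta$ of all distributions $F$ symmetric about zero. Choose odd functions $\phi_k\in C_c^\infty$ whose span is dense among the odd functions of $C_c^1$, in the norm $\sup|\phi|+\sup|\phi'|$. Scale them so that $\sum\|\phi_k\|_{C^2}^2<\infty$.

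Take $\vartheta=\theta$, $m_\theta(x)=(\phi_k(x-\theta))_k$, $\Gamma$ the identity, and $\tilde\vartheta=\tilde\alpha$. Then A1 and A2 hold, and the estimators are translation equivariant. At $F$, the function $\psi_W$ is odd, and $W$ is admissible exactly when $F\psi_W'=1$. Hence
$$V(F)\le v(F):=\inf\{J(\psi;F):\psi\in C_c^1\text{ odd},\ F\psi'=1\}<\infty .$$

Write $R_n(T;F)$ and $R_n^*(F)$ for the risks over the family $\{F_\theta:\theta\in R\}$. Thus $R_n^*(F)$ is the exact minimax risk of a statistician who knows $F$.

**THEOREM 3.** *For every symmetric $F$, $\limsup R_n(T_n^*;F)/s\le v(F)$. Moreover:*

*(a) If $F$ has a density of bounded variation and $\rho>0$, then $v(F)>0$ and*
$$\lim R_n(T_n^*;F)/s=\lim R_n^*(F)/s=v(F).$$
*With Hampel's criterion, Corollary 2 applies at such $F$, and $\psi^*$ is the optimal influence curve for known $F$.*

*(b) If $F$ has no density of bounded variation, then $v(F)=0$.*

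*(c) If $F$ has finite Fisher information $I$ and $\rho=0$, then $v(F)=I^{-1/2}$.*

**PROOF.** The first assertion follows from Corollary 1 and equivariance.

(a) Let $\nu=-df$, a finite odd measure, and let $M=F+|\nu|$. Then $\|F_t-F\|\le|t|\,\|\nu\|$, and $(F_t-F_{-t})/(2t)=\nu*U_t$, where $U_t$ is uniform on $[-t,t]$. Convolution does not increase total variation, and $\|(hF)*U_t-hF\|\to0$. This proves (3.1). So the multiples of $(\nu,1)$ form a tangent space in the model with $F$ known.

Integration by parts gives $\nu\psi_W=F\psi_W'$. Thus admissible $\psi_W$ are gradients, and $V_*\le V\le v$.

Conversely, let $\psi$ be a gradient. So is $-\psi(-x)$, with the same value of $J$. By convexity we may therefore take $\psi$ odd. By Lusin's theorem and smoothing, $\psi$ is the limit in $L_1(M)$ of odd $C_c^\infty$ functions of no larger supremum norm. After normalization these show that $v\le J(\psi;F)$. Hence $V_*=V=v$ for both criteria.

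For Huber's criterion, $1=\nu\psi\le\|\nu\|(\sup\psi-\inf\psi)/2$, so $v\ge\rho/\|\nu\|>0$. Theorem 2, applied with $F$ known, completes the proof.

(b) For even $\psi$, $F\psi'=0$. Suppose $F\psi'$ were bounded over the odd $\psi\in C_c^1$ with $\sup|\psi|\le1$. It would then be bounded over all $\psi\in C^1_c$ with $\sup|\psi|\le1$. By the Riesz representation theorem, $F$ would have a density of bounded variation. So it is unbounded, and $J\le\sup|\psi|$ gives $v=0$.

(c) Here $F\psi'=F(\psi\ell)$, where $\ell=-f'/f$. The odd $C_c^1$ functions are dense among the odd functions of $L_2(F)$. Apply the Cauchy–Schwarz inequality. ∎

Part (c) recovers the classical efficiency bound. For an example with infinite information, let $F$ be uniform on $[-\frac12,\frac12]$. Then $\|\nu\|=2$. The gradient equal to $\pm\frac12$ at the endpoints and zero elsewhere gives $v(F)=\rho/2$. So for $\rho>0$ the minimax risk is asymptotically $\varepsilon/2$, and $T_n^*$ attains it without knowing that the density has jumps.

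The condition $\rho>0$ in (a) cannot be removed.

**THEOREM 4.** *Fix $\delta\in(0,\frac12)$ and let $\varepsilon\to0$. If $\liminf n^{1/2}\varepsilon>0$, then $R_n(T_n^*;F)/R_n^*(F)\to1$ for every bounded symmetric unimodal density. If $\liminf n^{1/2}\varepsilon=0$, then for every sequence of estimators $S_n$ there is such a density with*
$$\limsup R_n(S_n;F)/R_n^*(F)=\infty .$$

**PROOF.** The first assertion is Theorem 3(a), applied along subsequences.

For the second, restrict $n$ to a subsequence with $n^{1/2}\varepsilon\to0$. The set $\mathcal U$ of symmetric unimodal densities bounded by 1 is complete in $L_1$. Let $\mathcal O_k$ be the interior, in $\mathcal U$, of the set where $R_n(S_n;F)\ge kR_n^*(F)$ for some $n\ge k$. By Baire's theorem it suffices to show that each $\mathcal O_k$ is dense.

Consider positive Lipschitz densities $f_0\in\mathcal U$ with finite Fisher information and the following shape. For some $0<a<b<b'$, the density is constant on $[0,a]$ and on $[b,b']$, and is linear and strictly decreasing on $[a,b]$. Such densities are dense in $\mathcal U$: interpolate a step function and attach exponential tails. Fix one of them.

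Divide $[a,b]$ into $2N$ equal cells, where $N=\lceil n^{0.45}\rceil$. On each cell, replace $f_0$ by its left endpoint value on an initial fraction of the cell, and by its right endpoint value on the rest. The fraction is $U_i$ in cell $2i-1$ and $1-U_i$ in cell $2i$, where the $U_i$ are independent and uniform on $[0,1]$. Reflect about zero.

Each pair of cells keeps its mass. The resulting density $f_U$ lies in $\mathcal U$, has expectation $f_0$, and tends to $f_0$ in $L_1$ uniformly in $U$.

*The estimator $S_n$ is inaccurate at some $f_U$.* For an independent copy $U'$,
$$\int f_Uf_{U'}/f_0=1+\sum_{i\le N}\xi_i,$$
where the $\xi_i$ are independent, centered and $O(N^{-3})$. By Hoeffding's lemma,
$$1+\chi^2(EF_U^n,F_0^n)\le E\exp\Big(n\sum\xi_i\Big)\le\exp(O(n^2N^{-5}))\to1. \tag{4.1}$$
Let $t=c_1n^{-1/2}$. Since $f_0$ has finite information, $c_1>0$ can be chosen so that the $n$-sample laws of its translates by $\pm2t$ have overlap at least $\frac12+\delta$.

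At one of these translates, a one-sided error of $S_n$ exceeds $t$ with probability at least $\frac14+\frac\delta2>\delta$. By (4.1), for large $n$ this probability exceeds $\delta$ for the same translate of some $f_U$. Hence $R_n(S_n;F)\ge t$ on a neighborhood of that $f_U$.

*Knowledge of $f_U$ permits greater accuracy.* Let $\mu$ be the median of the first half of the sample. For a large constant $B$, we have $|\mu-\theta|<\tau:=Bn^{-1/2}$ with probability at least $1-\delta/4$. This holds uniformly in $U$, $\theta$ and the contamination.

Let $E_U$ be the union of the intervals of radius $\tau$ about the jumps of $f_U$ in $[a,b]$. Put
$$\psi(x)=\frac{1_{E_U}(x)-1_{E_U}(-x)}{2(f_0(a)-f_0(b))}.$$
Take $n$ so large that $2\tau<\min(a,b'-b)$. For $|u|<\tau$, the function $u\mapsto\int\psi(x)f_U(x-u)\,dx$ has derivative $-\int\psi(x+u)\,df_U(x)=1$. It vanishes at zero, so it equals $u$.

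Estimate $\theta$ by $\mu$ plus the mean of $\psi(X_i-\mu)$ over the second half of the sample. Given $|\mu-\theta|<\tau$, the bias is $O(\varepsilon)=o(n^{-1/2})$. The variance is $O((N\tau+\varepsilon)/n)=o(1/n)$. So for large $n$ the error is at most $t/k$ with probability at least $1-\delta/2$, uniformly in $\theta$ and the contamination.

The same estimator shows that $R_n^*(F)\le t/k$ on a neighborhood of $f_U$. Hence $f_U\in\mathcal O_k$, and $\mathcal O_k$ is dense. ∎

## 5. Regression and the two-sample problem

Let $Y=\beta^\top Z+e$, with $Z$ and $e$ independent, and let $\theta=L\beta$ with $L\neq0$. The laws $H$ of $Z$ and $F$ of $e$ are unknown. Assume that $H|Z|<\infty$ and that $H$ is not concentrated on an affine hyperplane. Assume that $F$ has an absolutely continuous density with $\int|f'|<\infty$, and put $\ell=-f'/f$. Gross errors may affect both $Z$ and $Y$. In this section the letter $x$ denotes a value of $Z$.

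Choose sequences $a=(a_i)$ and $b=(b_j)$ of $C_c^\infty$ functions whose spans are uniformly dense in $C_0(R^d)$ and $C_0(R)$. Scale them so that $\sum\sup(a_i/\omega)^2$ and $\sum\|b_j\|_{C^2}^2$ are finite. With $e=y-\beta^\top x$, put
$$m_\beta(x,y)=\big(a(x)\otimes b(e),\ a(x),\ \omega(x)b(e),\ \omega(x)\big),$$
$$\Gamma(m_1,m_2,m_3,m_4)=m_4m_1-m_2\otimes m_3 .$$
Then A1 holds with $\vartheta=\beta$, and A2 follows from Lemma 1. Differentiation and integration by parts give
$$\psi_W(x,e)=W\big[\{(H\omega)a(x)-\omega(x)Ha\}\otimes\{b(e)-Fb\}\big],\qquad WD=-P[\psi_W\ell Z^\top]. \tag{5.1}$$
The map $D$ is injective. Indeed $F(b\ell)\ne0$, so $D\xi=0$ forces $H[a\{(H\omega)\xi^\top Z-H(\omega\xi^\top Z)\}]=0$. Then $\xi^\top Z$ is constant, and $\xi=0$.

For bounded centered $u$ and $w$, consider the path with parameters $(1+tu)H$, $(1+tw)F$ and $\beta+t\xi$. It is differentiable in total variation, with derivative $(u(Z)+w(e)+\ell(e)\xi^\top Z)P$. This follows from $L_1$ continuity of translation and dominated convergence. These paths give a tangent space whose gradients are the bounded $\psi$ with
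$$P[\psi\mid Z]=0,\qquad P[\psi\mid e]=0,\qquad P[\psi\ell Z^\top]=L. \tag{5.2}$$

**THEOREM 5.** *At every $P$ in this model and for both criteria, $V(P)=V_*(P)$ is the infimum of $J(\psi;P)$ subject to (5.2). Hence Corollary 2 applies. For real $\theta$ and $\rho>0$, the estimator $T_n^*$ is locally asymptotically minimax, with constant $V(P)$.*

*If $H$ is symmetric about a point, $T_n^*$ remains locally asymptotically minimax in the submodel where $F$ is known up to translation.*

**PROOF.** By (5.1), admissible $\psi_W$ satisfy (5.2). So $V_*\le V$.

Conversely, let $\psi$ satisfy (5.2). Take finitely many nonnegative $\chi_i\in C_c^\infty(R^d)$ with supports of small diameter, whose sum is at most 1 and equals 1 on a large ball. Take $\zeta_j$ similarly on $R$. Discard those of integral zero under $H$ or $F$, and put
$$\phi(x,e)=\sum_{i,j}\chi_i(x)\zeta_j(e)\,\frac{P[\psi\chi_i\zeta_j]}{H\chi_i\,F\zeta_j}.$$
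The values of $\phi$ lie in the closed convex hull of the range of $\psi$, since that hull contains 0.

The map $\psi\mapsto\phi$ is a contraction on $L_1(P)$. As the diameters shrink and the balls grow, it converges to the identity on continuous functions of compact support, and hence on $L_1(P)$. By boundedness, $\|\phi-\psi\|_P\to0$ and $P[\phi\ell Z^\top]\to L$.

Let $\phi_F(x)=\int\phi(x,e)\,dF(e)$ and $\phi_H(e)=\int\phi(x,e)\,dH(x)$. Independence and the first two conditions in (5.2) give
$$\sup|\phi_F|\le\sup|\psi|\;F\Big(1-\sum\zeta_j\Big)\to0,\qquad \sup|\phi_H|\le\sup|\psi|\;H\Big(1-\sum\chi_i\Big)\to0 .$$
By (5.1) and the density of the two spans, the function
$$\phi-\phi_F-\omega\,(\phi_H-P\phi)/H\omega$$
is a uniform limit of functions $\psi_W$. It differs from $\phi$ uniformly by $o(1)$.

We thus obtain $W$ with $L+WD=o(1)$ and $J(\psi_W;P)\le J(\psi;P)+o(1)$. Since $D$ is injective, a change of size $o(1)$ makes $W$ admissible. Hence $V\le V_*$. Corollary 1 and Theorem 2 give the minimax assertion.

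In the submodel, gradients satisfy (5.2) with the second condition weakened to $P[\psi\ell]=0$. Suppose $H$ is symmetric about $x_0$. If $\psi$ is such a gradient, so is $-\psi(2x_0-x,e)$, with the same value of $J$. Their average satisfies (5.2) and has no larger $J$. So the bound of Theorem 2 in the submodel equals $V(P)$. ∎

The two-sample shift problem is the case $Z\in\{0,1\}$, $\theta=\beta$. Without gross errors it is adaptive for every allocation of the sample. With them it generally is not. For related comparisons with finite-dimensional nuisance parameters, see Kohl (2005).

**COROLLARY 3.** *In the two-sample problem, let $F$ be symmetric with finite Fisher information $I$. Let $\pi=P(Z=1)\le\frac12$ and $0<\rho<1$. The local minimax constant for Huber's criterion is*
$$V=\min\Big\{\frac{(1-\rho)\|g\|_F}{[\pi(1-\pi)]^{1/2}}+\frac{\rho\sup|g|}{\pi}:\ g\text{ odd},\ F(g\ell)=1\Big\}.$$
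*It equals the constant for $F$ known up to translation if and only if $\pi=\frac12$, or $|\ell|$ takes almost surely only one nonzero value.*

**PROOF.** By symmetry and convexity, gradients may be taken odd in $e$. With $F$ known up to translation, they have the form
$$\psi(1,e)=g_1(e)/\pi,\qquad \psi(0,e)=-g_0(e)/(1-\pi),\qquad F(g_0\ell)=F(g_1\ell)=1 .$$
Condition (5.2) adds the constraint $g_0=g_1$, which gives the formula for $V$. The minimum is attained, by weak* compactness.

For known $F$, Theorem 2 gives the lower bound
$$V_0=\inf\Big\{(1-\rho)\Big[\frac{Fg_1^2}{\pi}+\frac{Fg_0^2}{1-\pi}\Big]^{1/2}+\rho\max\Big(\frac{\sup|g_1|}{\pi},\frac{\sup|g_0|}{1-\pi}\Big)\Big\}.$$
This bound is attained. To see this, apply Corollary 1 with $\vartheta=(\alpha,\beta)$ and the moments $1\{Z=i\}\phi_k(Y-\alpha-\beta Z)$, and approximate $g_0,g_1$ as in Theorem 3.

If $\pi=\frac12$, then $V=V_0$ by Theorem 5. If $|\ell|$ has one nonzero value, then $\ell/I$ minimizes both $\|g\|_F$ and $\sup|g|$, and again $V=V_0$.

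Suppose neither condition holds, and let $g$ attain $V$. We first show that $g\ne\ell/I$. Otherwise $\ell$ is essentially bounded, and $I<\|\ell\|_\infty F|\ell|$. Move $g$ a fraction $t$ of the way toward $\operatorname{sign}(\ell)/F|\ell|$. This increases $\|g\|_F$ by $O(t^2)$ and decreases $\sup|g|$ by a positive multiple of $t$, contradicting minimality.

Hence $\|g\|_F>I^{-1/2}$. Truncating $\ell$ gives a bounded odd $\bar g$ with $F(\bar g\ell)=1$ and $\|\bar g\|_F<\|g\|_F$. Take $g_1=g$ and $g_0=(1-t)g+t\bar g$. Since $\pi<1-\pi$, the maximum in $V_0$ remains $\sup|g|/\pi$ for small $t>0$, while the variance strictly decreases. Thus $V_0<V$. ∎

With normal errors, for example, and gross errors of the same order as the sampling error, the unknown error law is free of cost exactly when the two groups are balanced.
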